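# Prediction from right censored data: the price of an unknown censoring mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y$ be a bounded survival time, $X$ a vector of covariates, and $C$ a censoring time which is conditionally independent of $Y$ given $X$. The distribution of $(X,Y)$ is arbitrary. The hazard of $C$, relative to an unknown baseline, may change arbitrarily over time, but at each time it belongs to a given class $\mathcal A$ of functions of $X$.

We show that the censored responses can be imputed so that the least squares estimate over any convex class satisfies its usual oracle inequality, with an additional term of order $R_n(\mathcal A)^2+(\log n)/n$. Here $R_n$ is the Rademacher complexity. Neither the censoring distribution nor a survival model is estimated. For every class $\mathcal A$, this price is optimal up to logarithmic factors for estimating the best predictor. We also show that, for $\alpha$-smooth censoring hazards in dimension $d$, a $p$-smooth regression function can be estimated at the uncensored rate if and only if $\alpha\ge pd/(2p+d)$.

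*AMS classification:* Primary 62G08; secondary 62N01, 62C20.

*Key words and phrases:* censored data, prediction, least squares estimates, imputation, Rademacher complexity, minimax rate of convergence.

## 1 Introduction

Let $Y$ be a survival time with values in $[0,1]$, to be predicted from a covariate $X$ with values in an infinite Borel set $\mathcal X\subseteq\mathbb R^d$. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E\{Y|X=x\}$. Because

$$\mathbf E|f(X)-Y|^2=\mathbf E|m(X)-Y|^2+\int|f-m|^2d\mu, \tag{1}$$

a predictor $f$ is judged by its $L_2$ error $\int|f-m|^2d\mu$. Under right censoring by a time $C$ one observes independent copies $(X_i,Z_i,\delta_i)$ of $(X,Z,\delta)$, where $Z=\min\{Y,C\}$ and $\delta=I_{[Y\le C]}$. It will be convenient to denote the sample size by $2n$, with $n\ge2$.

Kohler, Máthé and Pintér (2002) showed that the standard regression estimates, weighted by the inverse of a Kaplan–Meier estimate, remain consistent without any regularity of the distribution of $(X,Y)$. They require $C$ to be independent of $(X,Y)$. In applications censoring often depends on the covariates, and one assumes only that $C$ and $Y$ are independent given $X$, as in Beran (1981). Some restriction on this dependence is needed for any uniform guarantee (Robins and Ritov (1997)). We ask which restrictions suffice and what each of them costs.

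Two approaches are in common use. The first estimates $G(t|x)=\mathbf P\{C>t|X=x\}$ and weights by the inverse of the estimate. Its error bounds either inherit the error made in estimating $G$, as in Goldberg and Kosorok (2017), or use smoothness of the distribution of $(X,Y)$, as in Ausset, Clémençon and Portier (2022). The second uses the doubly robust transformation of Robins and Rotnitzky (1992) and Rubin and van der Laan (2007); see Sandqvist (2024), and Foster and Syrgkanis (2023) for a general theory. There the error in $G$ is multiplied by the error made in estimating the conditional distribution of $Y$. If the distribution of $(X,Y)$ is arbitrary, the second factor has no uniform rate.

We assume throughout that $C$ and $Y$ are independent given $X$ and that

$$G(t|x)=e^{-\Lambda_t(x)},\qquad \Lambda_t(x)=\int_0^t\lambda_s(x)\,\nu(ds)\qquad(0\le t\le1), \tag{2}$$

where $(s,x)\mapsto\lambda_s(x)\in[0,1]$ is measurable and $\nu$ is an unknown atomless measure on $[0,1]$ of mass at most $L$, for a given $L>0$. For a nonempty class $\mathcal A$ of functions $\mathcal X\to[0,1]$, let $\mathcal P(\mathcal A,L)$ be the set of all such distributions of $(X,Y,C)$ with $\lambda_s\in\mathcal A$ for every $s$. The model of Kohler, Máthé and Pintér corresponds to $\mathcal A=\{1\}$.

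We construct a least squares estimate for which censoring adds a term of order

$$R_n(\mathcal A)^2+\frac{\log n}{n}$$

to the usual error bound (Theorem 2). We also show that for every $\mathcal A$ this is optimal up to logarithmic factors (Theorem 3). Whenever $R_n(\mathcal A)=O(n^{-1/2})$, the price is nearly parametric, even if $G$ itself can be estimated only at a slow nonparametric rate. For an $\alpha$-smooth hazard and a $p$-smooth regression function, a bound containing the squared error $n^{-2\alpha/(2\alpha+d)}$ of an estimate of $G$ gives the uncensored rate only for $\alpha\ge p$. The exact condition turns out to be $\alpha\ge pd/(2p+d)$ (Theorem 4).

The method builds on several known ideas. Kim et al. (2022) observed that a predictor whose residuals are uncorrelated with a class of propensity ratios estimates a mean under each of the corresponding covariate shifts. Hirshberg and Wager (2021) use the dual idea, with a class of outcome regressions. We obtain such residuals by averaging over random future signs, as in Cesa-Bianchi et al. (1997) and Rakhlin, Shamir and Sridharan (2012), and by a choice in the spirit of defensive forecasting (Vovk, Takemura and Shafer (2005)).

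The lower bounds use the mixtures of Robins et al. (2009) and the moment matching of Wu and Yang (2016), which Zeng et al. (2024) applied to treatment effects. The threshold and the lower bound exponent in Theorem 4 are those of Kennedy et al. (2024) for conditional treatment effects, with the smoothness of the outcome regression formally set to zero. For the role of the design in that problem see Hou and Li (2026) and Liu and Neykov (2026). Our upper bounds need no condition on the design.

Section 2 recalls the uncensored case, and Section 3 introduces the estimate. The results are stated in Section 4 and proved in Section 5. The appendix collects the facts from empirical process theory which we use.

## 2 Least squares estimation from uncensored data

Throughout, $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ is a vector of independent random signs and $\zeta$ is a standard normal vector in $\mathbb R^n$, both independent of everything else. The letter $c$ denotes positive constants which may change from line to line and depend only on $L$, unless stated otherwise. To avoid technicalities we assume that each function class has a countable subclass which is dense for pointwise convergence, and that the minima below are attained.

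Let $\mathcal F$ be a convex class of functions $\mathcal X\to[0,1]$, and let $f^*$ minimize (1) over $\mathcal F$. The excess risk of $f\in\mathcal F$ is

$$\mathcal E(f)=\int|f-m|^2d\mu-\int|f^*-m|^2d\mu\ \ge\ \int|f-f^*|^2d\mu ,$$

where the inequality follows from convexity. Put $\|h\|_n^2=\frac1n\sum_{i=1}^n h(x_i)^2$, and let $r_n>0$ be any number such that for all $x_1,\dots,x_n$

$$\mathbf E\sup\Big\{\frac1n\sum_{i=1}^n\zeta_ih(x_i):\ h\in\mathcal F-\mathcal F,\ \|h\|_n\le r_n\Big\}\le r_n^2. \tag{3}$$

Without censoring, the expected excess risk of the least squares estimate is at most of order $r_n^2+1/n$; see Bartlett, Bousquet and Mendelson (2005) and Liang, Rakhlin and Sridharan (2015). If $\mathcal F$ lies in a linear space of dimension $D$, one can take $r_n^2=D/n$.

The size of $\mathcal A$ will be measured by its Rademacher complexity

$$R_n(\mathcal A)=\sup_{x_1,\dots,x_n}\mathbf E\sup_{\lambda\in\mathcal A}\Big|\frac1n\sum_{i=1}^n\varepsilon_i\lambda(x_i)\Big|.$$

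The class $\mathcal A$ *$\gamma$-shatters* $x_1,\dots,x_k$ if there are numbers $h_1,\dots,h_k$ such that for each $\sigma\in\{-1,1\}^k$ some $\lambda\in\mathcal A$ satisfies $\sigma_i(\lambda(x_i)-h_i)\ge\gamma$ for all $i$. The supremum of these $k$ is denoted by $\mathrm{fat}_\gamma(\mathcal A)$.

## 3 Basic ideas

### 3.1 The bias of an imputation

As in Buckley and James (1979), we keep the uncensored responses and replace the censored ones. For a measurable $g:[0,1]\to[0,1]$ set $\hat Y=\delta Z+(1-\delta)g(Z)$. Whatever $g$ is,

$$\mathbf E\Big\{Y-\hat Y-\int_0^Z(\hat Y-g(t))\,\lambda_t(X)e^{\Lambda_t(X)}\nu(dt)\ \Big|\ X,Y\Big\}=0. \tag{4}$$

This is a form of the doubly robust transformation. To verify it, fix $X$ and $Y$ and put $a=1/G(\cdot|X)$. Then

$$\hat Y+\int_0^Z(\hat Y-g)\,da=\delta Ya(Y)+(1-\delta)g(C)a(C)-\int_0^Zg\,da .$$

The first term on the right has mean $Y$. Since $-a\,dG=G\,da$, both $(1-\delta)g(C)a(C)$ and $\int_0^Zg\,da$ have mean $\int_0^YgG\,da$.

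Usually the integral in (4) is estimated and added to $\hat Y$. We shall instead choose the imputations so that weighted sums of these integrals are small for all hazards in the model at once. Identity (4) remains valid for the $i$th observation if $g$ depends on the covariates and on the observations treated before it. We therefore impute one observation at a time.

### 3.2 Sequential imputation

The second half of the sample serves only to define a time grid. Let $t_1\le\dots\le t_n$ be the ordered values of $Z_{n+1},\dots,Z_{2n}$, and let $t_0=0$.

Let $\mathcal V$ be a nonempty symmetric subset of the Euclidean unit ball of $\mathbb R^n$, which may depend on $X_1,\dots,X_n$. It lists the linear statistics of $Y_1,\dots,Y_n$ that we wish to reproduce. Set

$$\mathcal U=\{\lambda e^{\Lambda-L}:\ \lambda\in\mathcal A,\ \Lambda\in L\cdot\mathrm{conv}(\mathcal A\cup\{0\})\},$$

$$\|z\|_*=\sup_{v\in\mathcal V,\,u\in\mathcal U}\sum_{i=1}^nv_iu(X_i)z_i,\qquad \Psi(z)=\exp\big(\sqrt{\log n}\,\|z\|_*\big).$$

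The functions in $\mathcal U$ take values in $[0,1]$, so $\|\cdot\|_*$ is a seminorm bounded by the Euclidean norm $|\cdot|$. For any function $\Phi$ on $\mathbb R^n$ write

$$\nabla_i\Phi(z_1,\dots,z_{i-1})=\mathbf E_\varepsilon\{\varepsilon_i\Phi(z_1,\dots,z_{i-1},\varepsilon_i,\dots,\varepsilon_n)\}.$$

For $i=1,\dots,n$ in turn, and for $k=1,\dots,n$, define

$$w_{ik}=\nabla_i\Psi(\xi_{1k},\dots,\xi_{i-1,k}),\qquad W_{ik}=\sum_{l=1}^kw_{il},\qquad g_{ik}=\frac{W_{ik}^+-W_{i,k-1}^+}{w_{ik}}, \tag{5}$$

where $W_{i0}=0$, $W^+=\max\{W,0\}$ and $0/0=0$. Then $g_{ik}\in[0,1]$. Let $g_i(t)=g_{ik}$ for $t_{k-1}\le t<t_k$ and $g_i(t)=0$ for $t\ge t_n$. Complete the $i$th step by setting

$$\hat Y_i=\delta_iZ_i+(1-\delta_i)g_i(Z_i),\qquad \xi_{ik}=I_{[Z_i\ge t_k]}(\hat Y_i-g_{ik}). \tag{6}$$

The function $g_i$ does not depend on $(Z_i,\delta_i)$. Nevertheless, if $K$ is the number of $k\geq1$ with $t_k\le Z_i$, then for every outcome

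$$\sum_{k=1}^nw_{ik}\xi_{ik}=\hat Y_iW_{iK}-W_{iK}^+\le0. \tag{7}$$

This inequality is the reason for the choice (5). The individual imputations need not be plausible survival times.

### 3.3 Definition of the estimate

Given $\mathcal F$ and $r_n$ as in (3), with $\|\cdot\|_n$ evaluated at $X_1,\dots,X_n$, apply the above rule to

$$\mathcal V=\Big\{\frac{(h(X_1),\dots,h(X_n))}{\sqrt n\,\max\{r_n,\|h\|_n\}}:\ h\in\mathcal F-\mathcal F\Big\} \tag{8}$$

and set

$$m_n=\arg\min_{f\in\mathcal F}\frac1n\sum_{i=1}^n|f(X_i)-\hat Y_i|^2. \tag{9}$$

The rule is explicit, but we make no claim that it can be computed quickly for general classes.

## 4 Main results

### 4.1 Imputed responses

The upper bounds do not require the model $\mathcal A$ to be correct. For a distribution satisfying (2) put

$$\Delta^2=\inf_{\lambda'}\int\!\!\int|\lambda_t(x)-\lambda'_t(x)|^2\mu(dx)\nu(dt),$$

where the infimum is over measurable $\lambda'$ with $\lambda'_t\in\mathcal A$ for all $t$. On $\mathcal P(\mathcal A,L)$ we have $\Delta=0$. Let $\omega(\mathcal V)=\mathbf E_\zeta\sup_{v\in\mathcal V}\langle v,\zeta\rangle$.

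**Theorem 1** *For every distribution of $(X,Y,C)$ which satisfies (2), the responses (6) satisfy*

$$\mathbf E\sup_{v\in\mathcal V}\Big|\sum_{i=1}^nv_i(\hat Y_i-Y_i)\Big|^2\le c\,\big(\mathbf E\,\omega(\mathcal V)^2+nR_n(\mathcal A)^2+n\Delta^2+\log n\big).$$

The first term on the right is what independent noise would produce. The complexities of $\mathcal V$ and $\mathcal A$ enter additively.

**Remark.** Given at most $n$ triples $(\mathcal V_j,\mathcal A_j,L_j)$ with corresponding functions $\Psi^{(j)}$, use $\sum_j\Psi^{(j)}/\mathbf E_\varepsilon\Psi^{(j)}(\varepsilon)$ in (5). This replaces the factor $n$ in (11) below by at most $n^2$. Hence one set of imputations satisfies Theorem 1 for all the triples, and no choice among the censoring models has to be made.

### 4.2 Least squares estimates

**Theorem 2** *Let $\mathcal F$ be convex, let $r_n$ satisfy (3), and define $m_n$ by (8) and (9). For every distribution of $(X,Y,C)$ which satisfies (2),*

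$$\mathbf E\int|m_n-m|^2d\mu\le\min_{f\in\mathcal F}\int|f-m|^2d\mu+c\Big(r_n^2+R_n(\mathcal A)^2+\Delta^2+\frac{\log n}n\Big).$$

**Example.** Let $\mathcal X=[-1,1]^d$ and $\mathcal A=\{e^{\langle\beta,\cdot\rangle-B}:\|\beta\|_1\le B\}$. This is a Cox model for the censoring time whose coefficients may change arbitrarily over time. By Lemma 4 of the appendix and the usual bound for a maximum of $2d$ Rademacher sums, $R_n(\mathcal A)^2\le c(1+B^2\log(2d))/n$. No sparsity and no condition on the design are needed. Similarly, the price is $O((\log n)/n)$ if $\mathcal A$ lies in a ball of any reproducing kernel Hilbert space with bounded kernel.

### 4.3 A lower bound for every censoring model

For $A\subset\mathcal X$ let $\mathcal F_A=\{\theta I_A:0\le\theta\le1\}$. For this class one can take $r_n^2=1/n$.

**Theorem 3** *Let $\mathcal A$ be arbitrary, and let $A$ be a set of $k\ge1$ points which is $\gamma$-shattered by $\mathcal A$. Let $f^*$ be the best predictor in $\mathcal F_A$. Then every estimate $\tilde m_n$ satisfies*

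$$\sup_{\mathcal P(\mathcal A,L)}\mathbf E\int|\tilde m_n-f^*|^2d\mu\ge c\Big(\frac1n+\gamma^2\min\Big\{1,\frac{k}{n\log^2(2k)}\Big\}\Big). \tag{10}$$

*Moreover, for every $\mathcal A$ and $n$ there is a finite set $A$ for which the left-hand side is at least $c\,R_n(\mathcal A)^2/\log^5n$ for every estimate.*

The same bounds hold for the excess risk of any estimate with values in $\mathcal F_A$. Thus, for each class $\mathcal A$, the term $R_n(\mathcal A)^2$ cannot be improved by more than logarithmic factors. The theorem says nothing about the excess risk of predictors outside $\mathcal F_A$, which can be negative.

**Corollary 1** *The following statements are equivalent.*

*(i) $\mathbf EY$ can be estimated consistently, uniformly over $\mathcal P(\mathcal A,L)$.*

*(ii) For every convex $\mathcal F$ with $R_n(\mathcal F)\to0$ there are estimates $m_n\in\mathcal F$ with $\mathbf E\,\mathcal E(m_n)\to0$ uniformly over $\mathcal P(\mathcal A,L)$.*

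*(iii) $\mathrm{fat}_\gamma(\mathcal A)<\infty$ for every $\gamma>0$.*

### 4.4 Smooth regression functions

Let $\mathcal X=[0,1]^d$ and fix $B>0$. For $s>0$ let $\mathcal H_s$ be the class of functions $\mathcal X\to[0,1]$ whose partial derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B$. Let $\mathcal M_n(p,\alpha)$ be the minimax value of $\mathbf E\int|\tilde m_n-m|^2d\mu$ over all estimates and all distributions in $\mathcal P(\mathcal H_\alpha,L)$ with $m\in\mathcal H_p$. Without censoring the optimal rate is $n^{-2p/(2p+d)}$ (Stone (1982)).

**Theorem 4** *We have $\mathcal M_n(p,\alpha)=O(n^{-2p/(2p+d)})$ if and only if*

$$\alpha\ge\frac{pd}{2p+d}.$$

*In this case the rate is attained by (9) with a class of piecewise polynomials. For smaller $\alpha$,*

$$c_1n^{-4/(2+d/p+d/\alpha)}\le\mathcal M_n(p,\alpha)\le c_2n^{-2\alpha/d},$$

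*where $c_1,c_2>0$ depend only on $p,\alpha,d,B$ and $L$.*

In particular, $\alpha\ge d/2$ suffices for every $p$. We do not determine the exact rate of $\mathcal M_n(p,\alpha)$ below the threshold.

## 5 Proofs

We need two lemmas.

**Lemma 1** *Let $\Phi:\mathbb R^n\to\mathbb R$ be convex. Then for all $z\in[-1,1]^n$*

$$\Phi(z)\le\mathbf E\Phi(\varepsilon)+\sum_{i=1}^nz_i\nabla_i\Phi(z_1,\dots,z_{i-1}).$$

*Furthermore $\mathbf E\Phi(\varepsilon)\le\mathbf E\Phi(\sqrt{\pi/2}\,\zeta)$.*

**Proof.** Put $\Phi_i=\mathbf E\Phi(z_1,\dots,z_i,\varepsilon_{i+1},\dots,\varepsilon_n)$. As a function of $z_i\in[-1,1]$ it lies below its chord, which is $\Phi_{i-1}+z_i\nabla_i\Phi$. Summing over $i$ gives the first claim. The second follows from Jensen's inequality, conditionally on the signs of the $\zeta_i$. $\square$

**Lemma 2** *For all $x_1,\dots,x_n$ and $v\in\mathbb R^n$,*

$$\mathbf E\sup_{\lambda\in\mathcal A}\Big|\sum_{i=1}^n\zeta_iv_i\lambda(x_i)\Big|\le4\sqrt n\,R_n(\mathcal A)\,|v|.$$

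**Proof.** Let $|v|=1$ and $n_i=\lceil nv_i^2\rceil$, so that $\sum_in_i\le2n$. Let $S_1,\dots,S_n$ be independent, with $S_i$ a sum of $n_i$ independent signs. Repeating $x_i$ exactly $n_i$ times shows that

$$\mathbf E\sup_\lambda\Big|\sum_iS_i\lambda(x_i)\Big|\le2nR_n(\mathcal A).$$

The $S_i$ are symmetric, and $\mathbf E|S_i|\ge\sqrt{n_i/3}\ge\sqrt{n/3}\,|v_i|$ by Khintchine's inequality. By Jensen's inequality and Lemma 4, the left-hand side is therefore at least $\sqrt{n/3}\,\mathbf E\sup_\lambda|\sum_i\varepsilon_iv_i\lambda(x_i)|$. This proves the assertion with $\varepsilon$ in place of $\zeta$. Apply it to the vector $(|\zeta_i|v_i)_i$, whose expected length is at most one. $\square$

### 5.1 Proof of Theorem 1

The proof has three steps.

In the first step we bound the residual vectors $\xi_k=(\xi_{1k},\dots,\xi_{nk})\in[-1,1]^n$. By Lemma 1 and (7),

$$\sum_{k=1}^n\Psi(\xi_k)\le n\mathbf E_\varepsilon\Psi(\varepsilon)+\sum_{i=1}^n\sum_{k=1}^nw_{ik}\xi_{ik}\le n\mathbf E_\varepsilon\Psi(\varepsilon). \tag{11}$$

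By Lemmas 1 and 3,

$$\log\mathbf E_\varepsilon\Psi(\varepsilon)\le\sqrt{(\pi/2)\log n}\;\mathbf E_\zeta\|\zeta\|_*+\frac\pi4\log n.$$

Hence, for every realization of the data,

$$\max_k\|\xi_k\|_*\le2\mathbf E_\zeta\|\zeta\|_*+2\sqrt{\log n}. \tag{12}$$

In the second step we show

$$\mathbf E_\zeta\|\zeta\|_*\le c\big(\omega(\mathcal V)+\sqrt nR_n(\mathcal A)\big). \tag{13}$$

Two members of $\mathcal U$ satisfy

$$|\lambda e^{\Lambda-L}-\lambda'e^{\Lambda'-L}|\le|\lambda-\lambda'|+|\Lambda-\Lambda'|. \tag{14}$$

Fix a unit vector $v$, and let $\zeta'$ be an independent copy of $\zeta$. By (14), the increments of the process $\sum_i\zeta_iv_i\lambda(X_i)e^{\Lambda(X_i)-L}$, indexed by $(\lambda,\Lambda)$, have variances no larger than those of

$$\sqrt2\sum_iv_i\big(\zeta_i\lambda(X_i)+\zeta_i'\Lambda(X_i)\big).$$

Passing to a convex hull does not change the supremum of a linear function. So Lemmas 3 and 2 give

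$$\mathbf E_\zeta\sup_{u\in\mathcal U}\sum_i\zeta_iv_iu(X_i)\le4\sqrt2(1+L)\sqrt nR_n(\mathcal A).$$

Now (13) follows from Lemma 5, applied to $\mathcal V\cup\{0\}$ and the linear contractions $v\mapsto(v_iu(X_i))_i$, $u\in\mathcal U$.

In the third step we use (4). Fix $\lambda'$ as in the definition of $\Delta$, and set $\Lambda'_t=\int_0^t\lambda'_s\nu(ds)$ and $u_t=\lambda'_te^{\Lambda'_t-L}$. The mean of a bounded random vector lies in the convex hull of its range. Hence $u_t$ agrees with a member of $\mathcal U$ on $X_1,\dots,X_n$. Write

$$Y_i-\hat Y_i=D_i+e^L\sum_{k=1}^n\xi_{ik}\int_{t_{k-1}}^{t_k}u_t(X_i)\nu(dt)+e_i, \tag{15}$$

where $D_i$ is the expression in braces in (4), for the $i$th observation and $g=g_i$, and where (15) defines $e_i$. We treat the three terms separately.

Condition on $(X_j,Y_j)_{j\le n}$ and on the grid. Then $g_i$ depends only on $C_1,\dots,C_{i-1}$. By (4) the $D_i$ are martingale differences, and $|D_i|\le e^L$. Apply Lemma 1 to $\Phi(z)=\sup_{v\in\mathcal V}\langle v,z\rangle^2$ at $z=e^{-L}D$. The linear terms have mean zero, so with Lemma 3 we get

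$$\mathbf E\sup_{v\in\mathcal V}\langle v,D\rangle^2\le\frac\pi2e^{2L}\big(\mathbf E\,\omega(\mathcal V)^2+1\big).$$

For $v\in\mathcal V$, the middle term of (15) contributes

$$e^L\Big|\sum_{k=1}^n\int_{t_{k-1}}^{t_k}\sum_{i=1}^nv_iu_t(X_i)\xi_{ik}\,\nu(dt)\Big|\le Le^L\max_k\|\xi_k\|_*,$$

which is bounded by (12) and (13).

Finally, let $Z_i^-$ be the largest of $t_0,\dots,t_n$ not exceeding $Z_i$. The middle term of (15) equals $e^L\int_0^{Z_i^-}(\hat Y_i-g_i(t))u_t(X_i)\nu(dt)$. Hence, by (14),

$$|e_i|\le e^L\nu((Z_i^-,Z_i])+e^L(1+L)\int|\lambda_t(X_i)-\lambda'_t(X_i)|\,\nu(dt).$$

Form the interval $(Z^-,Z]$ for each of the $n+1$ exchangeable variables $Z_i,Z_{n+1},\dots,Z_{2n}$, using the other $n$ as the grid. These intervals are disjoint, so $\mathbf E\nu((Z_i^-,Z_i])\le L/(n+1)$. It follows that

$$\mathbf E\sup_{v\in\mathcal V}\Big(\sum_iv_ie_i\Big)^2\le\sum_i\mathbf Ee_i^2\le c\Big(1+n\int\!\!\int|\lambda_t-\lambda_t'|^2d\mu\,\nu(dt)\Big).$$

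Adding the three bounds and taking the infimum over $\lambda'$ completes the proof. $\square$

### 5.2 Proof of Theorem 2

Let $P$ denote integration with respect to the distribution of $(X,Y)$, and $P_n$ the average over $i\le n$. For $z\in\mathbb R^n$ put $T(z)=n^{-1/2}\sup_{v\in\mathcal V}\langle v,z\rangle$. By (8), for all $h\in\mathcal F-\mathcal F$,

$$\frac1n\sum_{i=1}^nh(X_i)z_i\le T(z)\max\{r_n,\|h\|_n\}\le\frac14\|h\|_n^2+\frac14r_n^2+T(z)^2. \tag{16}$$

Since $\mathcal F-\mathcal F$ is convex and contains $0$, (3) gives $\omega(\mathcal V)\le\sqrt n\,r_n$.

For $h\in\mathcal F-f^*$ set $\psi_h(x,y)=2h(x)(f^*(x)-y)$, so that $\mathcal E(f^*+h)=Ph^2+P\psi_h$. Take $h=m_n-f^*$. By convexity and (9) we have $P_n\,h(\hat Y-m_n)\ge0$, that is,

$$2P_nh^2+P_n\psi_h\le2P_n\,h(\hat Y-Y).$$

Together with (16) this gives $\frac32P_nh^2+P_n\psi_h\le\frac12r_n^2+2T(\hat Y-Y)^2$. Consequently

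$$\mathcal E(m_n)\le\frac12r_n^2+2T(\hat Y-Y)^2+\sup_{h\in\mathcal F-f^*}\Big\{(P-P_n)\big(\psi_h+\tfrac54h^2\big)-\tfrac14(P+P_n)h^2\Big\}.$$

Theorem 1 bounds the expectation of the second term as required.

The supremum involves only uncensored data. Introduce an independent copy of $(X_i,Y_i)_{i\le n}$ and exchange corresponding pairs at random. This bounds its expectation by

$$2\,\mathbf E\sup_h\Big\{\frac1n\sum_{i=1}^n\varepsilon_i\big(\psi_h+\tfrac54h^2\big)(X_i,Y_i)-\tfrac14\|h\|_n^2\Big\}.$$

The function $\psi_h+\frac54h^2$ is $5$-Lipschitz in $h(x)\in[-1,1]$. By Lemma 4 and (16), the last expression is at most $\frac12r_n^2+50\,\mathbf ET(\varepsilon)^2$. By Lemmas 1 and 3, $\mathbf ET(\varepsilon)^2\le\frac\pi2(r_n^2+1/n)$. $\square$

### 5.3 Proof of Theorem 3

We may assume that $\tilde m_n$ takes values in $[0,1]$. Let $A=\{x_1,\dots,x_k\}$, choose $x_0\notin A$, and let $\nu$ be $4L$ times Lebesgue measure on $[0,1/4]$.

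The bound $c/n$ holds for any nonempty $A$. Indeed, let $X=x_1$ and $Y\in\{1/2,1\}$, with $\mathbf P\{Y=1\}=1/2\pm1/(8\sqrt n)$ and a fixed censoring distribution. The two samples have Kullback–Leibler divergence less than one, while the two values of $f^*(x_1)$ differ by $1/(8\sqrt n)$. The rest of the proof has five steps.

*Step 1: passage to the convex hull.* Let $(X,Y)$ take finitely many values, and let $\bar\lambda=\sum_jp_j\lambda^{(j)}$ be a convex combination of members of $\mathcal A$. Let $\lambda_t$ run periodically through the $\lambda^{(j)}$, spending the fraction $p_j$ of each period at $\lambda^{(j)}$, and let the period tend to zero.

The cumulative hazards converge uniformly. The densities of $(X,Z,\delta)$ with respect to a fixed finite measure are uniformly bounded, and they converge weak* in $L_\infty$ to the density belonging to $\lambda_t\equiv\bar\lambda$. The same holds for their $2n$-fold products, because products of integrable functions span a dense subspace of $L_1$. Hence the risk of $\tilde m_n$ converges, and we may use hazards $\lambda_t\equiv\bar\lambda$ in the lower bound.

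Let $h_1,\dots,h_k$ witness the shattering. For each $a\in\mathbb R^k$, one of the $2^k$ shattering functions satisfies $\sum_ia_i(\lambda(x_i)-h_i)\ge\gamma\sum_i|a_i|$. By the separation theorem, for each $\sigma\in\{-1,1\}^k$ there is therefore a convex combination with $\bar\lambda(x_i)=h_i+\sigma_i\gamma$ for all $i$.

*Step 2: two priors.* Put $\ell=\lceil\log_2k\rceil+8$ and $\eta=1/(4\ell^2)$. A polynomial $q$ of degree at most $\ell$ satisfies Markov's inequality $\max_{[0,1]}|q'|\le2\ell^2\max_{[0,1]}|q|$, and hence $|q(0)|\le2\max_{[\eta,1]}|q|$. By the Hahn–Banach and Riesz theorems there is a signed measure $\rho$ on $[\eta,1]$, of total variation at most $2$, with $\int q\,d\rho=q(0)$ for all these $q$.

Let $s=d\rho/d|\rho|\in\{-1,1\}$. Let $U$ have the distribution $Mu^{-1}|\rho|(du)$, where $M\ge\eta/2$ is the normalizing constant. Then

$$\mathbf EU\le2M,\qquad\mathbf E\,s(U)U=M,\qquad\mathbf E\,s(U)U^j=0\quad(2\le j\le\ell+1). \tag{17}$$

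Set $N=\min\{n,kM\}$, $\beta=N/(kM)\le1$ and $\kappa=Le^{-L}/8$. It suffices to prove the lower bound $cN\gamma^2/n$. In view of the bound $c/n$ we may assume $N\gamma^2\ge3/\kappa^2$.

Under the prior $\Pi_\pm$ draw independent copies $U_1,\dots,U_k$ of $U$ and independent random signs $\sigma_i$, and put $\tau_i=\pm\sigma_is(U_i)$. With $H=\sum_i\beta U_i$ let

$$\mu(\{x_i\})=\frac{\beta U_i}{20n+H},\qquad\mu(\{x_0\})=\frac{20n}{20n+H}.$$

At $x_0$ let $Y=0$, so that no censoring occurs there. At $x_i$ use the hazard $h_i+\sigma_i\gamma$ from Step 1. The probability of escaping censoring is then $G_i=e^{-L(h_i+\sigma_i\gamma)}\ge e^{-L}$. Let $Y\in\{1/2,1\}$ with

$$\mathbf P\{Y=1|X=x_i\}=\tfrac12\big(1+\tau_ie^{-L}/G_i\big).$$

Thus $m(x_i)=3/4+\tau_ie^{-L}/(4G_i)$. The value of $f^*$ on $A$ is $3/4+\Theta/H$, where $\Theta=\sum_i\beta U_i(m(x_i)-3/4)$. By (17),

$$\pm\mathbf E_{\Pi_\pm}\Theta=\frac{\beta M}4\sum_{i=1}^ke^{-L(1-h_i)}\sinh(L\gamma)\ge2\kappa N\gamma,\qquad\mathrm{Var}\,\Theta\le\frac N8,\qquad\mathbf EH\le2N.$$

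By the inequalities of Chebyshev and Markov, the event

$$\pm\Theta\ge\kappa N\gamma,\qquad H\le40N \tag{18}$$

has $\Pi_\pm$-probability at least $0.9$.

*Step 3: the priors cannot be distinguished.* Suppose that we observe a Poisson number, with mean $20n+H$, of terms of an infinite i.i.d. sequence. Up to a random ordering, this means observing independent samples at the points $x_i$, of Poisson size with mean $\beta U_i$, together with a sample at $x_0$ whose distribution is fixed. Under each prior these samples remain independent.

Fix $i\ge1$, and let $Q_{\sigma\tau}$ be the distribution of $(Z,\delta)$ at $x_i$ when $(\sigma_i,\tau_i)=(\sigma,\tau)$. Its censored part depends only on $\sigma$, and its two uncensored atoms have masses $(G_i\pm\tau e^{-L})/2$. Thus $Q_{\sigma\tau}$ is the sum of a function of $\sigma$ and a function of $\tau$.

On the event that exactly $j$ observations fall at $x_i$, the two mixture distributions of the sample at $x_i$ differ by

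$$b_j\cdot\frac12\sum_{\sigma,\tau}\sigma\tau\,Q_{\sigma\tau}^{\otimes j},\qquad b_j=\frac1{j!}\mathbf E\big\{s(U)e^{-\beta U}(\beta U)^j\big\}.$$

The sum vanishes for $j=0$ and, by additivity, for $j=1$. Expanding the exponential and using (17), we get

$$\sum_{j\ge2}|b_j|\le\sum_{r\ge\ell+2}\frac{2^r}{r!}\le e^42^{-\ell-2}\le\frac{0.06}k .$$

Summing over $i$, the two mixtures have total variation distance at most $0.06$. Hence every test between the priors errs with probability at least $0.47$ under one of them.

*Step 4: proof of (10).* Let $J$ be the first index after $2n$ with $X_J\in A$. Decide for $\Pi_+$ if and only if $\tilde m_n(X_J)>3/4$. If the Poisson sample has fewer than $J$ terms, decide arbitrarily.

On (18) we have $H\ge4|\Theta|\ge12$. Split the Poisson sample into two independent Poisson parts with equal means. The first has fewer than $2n$ terms with probability at most $e^{2n-10n(1-1/e)}<0.014$. The second misses $A$ with probability $e^{-H/2}<0.003$. So the sample is too short with probability less than $0.02$.

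Under one of the priors, therefore, with probability at least $0.47-0.1-0.02=0.35$, the event (18) holds and $\tilde m_n(X_J)$ lies on the wrong side of $3/4$. Given the parameters, $X_J$ has the distribution $\mu(\cdot|A)$ and is independent of $\tilde m_n$. On (18),

$$\mu(A)\Big(\frac\Theta H\Big)^2=\frac{\Theta^2}{H(20n+H)}\ge\frac{\kappa^2N\gamma^2}{2400\,n}.$$

The average risk under that prior is at least $0.35$ times the right-hand side. This proves (10).

*Step 5: the bound in terms of $R_n$.* Put $\Gamma^2=\sup_{\gamma>0}\gamma^2\min\{1,\mathrm{fat}_\gamma(\mathcal A)/n\}$. Apply (10) with a nearly maximizing $\gamma$ and $k=\min\{n,\mathrm{fat}_\gamma(\mathcal A)\}$, or use the bound $c/n$ if $\Gamma=0$. This gives the lower bound $c(\Gamma^2+1/n)/\log^2n$.

For $\gamma>\Gamma$ we have $\mathrm{fat}_\gamma(\mathcal A)\le n\Gamma^2/\gamma^2$. Lemma 6 with $a=\min\{1,(\Gamma+n^{-1/2})/c_0\}$ yields

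$$R_n(\mathcal A)\le c\Big(n^{-1/2}+a+\Gamma\int_a^1\frac{\sqrt{\log(2/t)}}t\,dt\Big)\le c(\Gamma+n^{-1/2})\log^{3/2}n,$$

and the last assertion follows. $\square$

**Proof of Corollary 1.** If (iii) holds, then $R_n(\mathcal A)\to0$ by Lemma 6. By Lemma 2, $r_n^2=8R_n(\mathcal F)+1/n$ satisfies (3). So Theorem 2 gives (ii). Taking for $\mathcal F$ the constant functions shows that (ii) implies (i).

Suppose that $\mathrm{fat}_\gamma(\mathcal A)=\infty$ for some $\gamma>0$. For each large $n$ choose $k$ in the preceding proof so large that $N=n$. Then

$$\mathbf EY-\tfrac34\mu(A)=\frac{\Theta}{20n+H},$$

and on (18) this has the sign $\pm$ and absolute value at least $\kappa\gamma/60$. A uniformly consistent estimate of $\mathbf EY$ remains so for the hazards of Step 1. Combined with the relative frequency of $A$, it would give a test whose error probabilities under both priors are at most $0.1+o(1)$. This contradicts Step 3. $\square$

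### 5.4 Proof of Theorem 4

In this proof constants may depend on $p,\alpha,d,B$ and $L$. Put $\alpha_0=pd/(2p+d)$, and note that $\alpha_0<\min\{p,d/2\}$.

*Upper bounds.* Let $\alpha'=\min\{\alpha,\alpha_0\}$. By Lemmas 6 and 7, with $a=n^{-\alpha'/d}$, we have $R_n(\mathcal H_\alpha)\le cn^{-\alpha'/d}$.

Divide $[0,1]^d$ into $K^d$ equal cubes, where $K=\lceil n^{1/(2p+d)}\rceil$. Let $\mathcal F$ consist of the functions with values in $[0,1]$ which are polynomials of degree less than $p$ on each cube. This class is convex, and we can take $r_n^2=cK^d/n$. The piecewise Taylor polynomial $q$ of $m$ satisfies $|q-m|\le b$ with $b=cK^{-p}$. Hence $(q+b)/(1+2b)$ belongs to $\mathcal F$ and is within $cK^{-p}$ of $m$. Theorem 2 gives

$$\mathcal M_n(p,\alpha)\le c\big(n^{-2p/(2p+d)}+n^{-2\alpha'/d}\big).$$

Since $2\alpha_0/d=2p/(2p+d)$, both upper bounds follow.

*Lower bound.* Let $\alpha<\alpha_0$, and let $\gamma>0$ be small. Put $K=\lfloor c_3\gamma^{-1/p}\rfloor$ and $K'=\lfloor\gamma^{1/p-1/\alpha}\rfloor$. Divide $[0,1]^d$ into $K^d$ equal cubes, called blocks. In each block, divide the concentric cube of half the side length into $K'^d$ equal cells. Let $X$ be uniform on the $k=(KK')^d$ centers $x_j$ of the cells.

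Attach a bit $b\in\{0,1\}$ to each block and an independent random sign $\sigma_j$ to each cell. Put $G_0=1-\min\{1,L\}/8$. For $x_j$ in a block with bit $b$ set

$$s_j=\frac34+\frac{\sigma_j}8,\qquad G_j=G_0\big(1+b\gamma(6\sigma_j-1)\big),\qquad m_j=\frac1{2(1-b\gamma)}.$$

Given $X=x_j$, let $Y$ take the values $0$, $1/2$, $1$ with probabilities $1-s_j$, $2(s_j-m_j)$, $2m_j-s_j$. Its mean is $m_j$. Let $C$ be uniform on $[0,1/4]$ with probability $1-G_j$, and larger than $1$ otherwise. With $\nu$ as in Section 5.3 this means

$$\lambda_t(x_j)=\frac{1-G_j}{L\big(1-4(1-G_j)t\big)}\in[0,1]\qquad(0\le t\le1/4).$$

These values differ by $O(\gamma)$ from a number which does not depend on $j$, and the same is true of the $m_j$. Extend $\lambda_t$ by one smooth bump in each cell. Extend $m$ by one smooth bump in each block, constant on the concentric cube. The bumps have widths at least $\gamma^{1/\alpha}/(2c_3)$ and $\gamma^{1/p}/c_3$, respectively. So $\lambda_t\in\mathcal H_\alpha$ and $m\in\mathcal H_p$ if $c_3$ is small enough.

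The distribution of $(Z,\delta)$ at $x_j$ is a mixture of four fixed distributions, corresponding to death at $0$, censoring, death at $1/2$ and death at $1$. The weights are

$$1-s_j,\qquad s_j-s_jG_j,\qquad2s_jG_j-2m_jG_j,\qquad2m_jG_j-s_jG_j .$$

They are bounded away from zero and change by $O(\gamma)$ when $b$ is changed. Moreover, the averages over $\sigma_j$ of $s_j$, $s_jG_j$ and $m_jG_j$ are $3/4$, $3G_0/4$ and $G_0/2$, for both values of $b$.

Average over the signs and condition on $X_1,\dots,X_{2n}$. The cells are then independent. If cell $j$ contains $N_j$ observations, the Kullback–Leibler divergence between its distributions under $b=0$ and $b=1$ is zero for $N_j\le1$. Otherwise it is at most $cN_j\gamma^2$, by convexity of the divergence. Changing the bit of one block therefore produces a divergence of at most

$$c\gamma^2\sum_{j\text{ in the block}}\mathbf EN_j(N_j-1)\le c\gamma^2\frac k{K^d}\Big(\frac{2n}k\Big)^2\le cn^2\gamma^{2+d/p+d/\alpha}.$$

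Choose $\gamma=c_4n^{-2/(2+d/p+d/\alpha)}$ with $c_4$ so small that this is at most $1/2$. By Pinsker's inequality the total variation distance is then at most $1/2$.

We conclude by Assouad's argument. On the block, which has $\mu$-measure $K^{-d}$, the two regression functions differ by at least $\gamma/2$ at every center. So for any estimate the two expected errors on this block have average at least $\gamma^2K^{-d}/32$. Averaging over all bits and summing over the blocks gives $\mathcal M_n(p,\alpha)\ge\gamma^2/32$.

Finally, $4/(2+d/p+d/\alpha)<2p/(2p+d)$ is equivalent to $\alpha<\alpha_0$. $\square$

## A Some results of empirical process theory

**Lemma 3** (see Boucheron, Lugosi and Massart (2013)) *If $\Phi:\mathbb R^n\to\mathbb R$ is $1$-Lipschitz, then $\mathrm{Var}\,\Phi(\zeta)\le1$ and $\mathbf Ee^{t\Phi(\zeta)}\le e^{t\mathbf E\Phi(\zeta)+t^2/2}$ for all $t$. If two centered Gaussian processes satisfy $\mathbf E(V_a-V_b)^2\le\mathbf E(V'_a-V'_b)^2$ for all $a,b$, then $\mathbf E\sup_aV_a\le\mathbf E\sup_aV'_a$.*

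**Lemma 4** (Meir and Zhang (2003)) *Let $\mathcal S\subset\mathbb R^n$ be bounded, let $J$ be a bounded function on $\mathcal S$, and let $\varphi_1,\dots,\varphi_n$ be $b$-Lipschitz. Then*

$$\mathbf E\sup_{z\in\mathcal S}\Big\{\sum_i\varepsilon_i\varphi_i(z_i)-J(z)\Big\}\le\mathbf E\sup_{z\in\mathcal S}\Big\{b\sum_i\varepsilon_iz_i-J(z)\Big\}.$$

The next lemma is the linear case of Maurer's chain rule. It is stated there for finite sets and extends by monotone convergence.

**Lemma 5** (Maurer (2016)) *Let $\mathcal V$ be a subset of the unit ball of $\mathbb R^n$ containing $0$, and let $\mathcal T$ be a set of linear maps $\mathbb R^n\to\mathbb R^n$ of norm at most one. Then, with an absolute constant $c$,*

$$\mathbf E\sup_{T\in\mathcal T,\,v\in\mathcal V}\langle\zeta,Tv\rangle\le c\Big(\omega(\mathcal V)+\sup_{|v|=1}\mathbf E\sup_{T\in\mathcal T}\langle\zeta,Tv\rangle\Big).$$

Let $\mathcal N(t,\mathcal A)$ be the supremum over $x_1,\dots,x_n$ of the $t$-covering number of $\mathcal A$ with respect to $\|\cdot\|_n$.

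**Lemma 6** (Dudley (1967); Mendelson and Vershynin (2003)) *There are absolute constants $c,c_0>0$ such that for $0<a\le1$ and $0<t<1$*

$$R_n(\mathcal A)\le c\Big(n^{-1/2}+a+n^{-1/2}\int_a^1\sqrt{\log\mathcal N(t,\mathcal A)}\,dt\Big),\qquad\log\mathcal N(t,\mathcal A)\le c\,\mathrm{fat}_{c_0t}(\mathcal A)\log\frac2t.$$

**Lemma 7** (Kolmogorov and Tikhomirov (1961)) *For $0<t<1$ we have $\log\mathcal N(t,\mathcal H_\alpha)\le ct^{-d/\alpha}$, where $c$ depends only on $\alpha$, $d$ and $B$.*
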